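# Dimension, Area and Convergence of the Relative Pareto Efficient Sets for Generically Oriented Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative Pareto efficient sets of an arbitrary compact subset of $\mathbb R^d$, ordered by a convex cone of dimension $k<d$ that is not a subspace. For $k\ge2$ we prove that they have Hausdorff dimension at most $d-1$ for almost every orientation of the cone, and we find the sharp bound for the dimension of the set of exceptional subspaces. For $k=1$ the first assertion is the visibility conjecture, which Orponen has disproved. For $k\ge3$ we also prove that the $(d-1)$-dimensional area has finite mean over all orientations, and that a single countable family of $C^1$ hypersurfaces carries the efficient sets of almost all orientations, up to sets of zero area. As a consequence, the efficient sets of a fixed compact set converge in mean area whenever pointed closed cones of dimension $k\ge3$ converge to such a cone of the same dimension.

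2020 *Mathematics Subject Classification.* 90C29, 90C31, 28A75, 28A78.

*Key words and phrases.* Relative Pareto efficiency, Cones with empty interior, Hausdorff dimension, Rectifiability, Visible parts, Stability.

## 1. Introduction

The efficient set of a problem with $d$ criteria is usually pictured as a frontier, that is, a piece of a hypersurface in $\mathbb R^d$. When the ordering cone has interior points, this picture is correct for every feasible set: the weakly efficient points lie on a Lipschitz graph. Interior points also play a major role in stability theory; see Luc, Lucchetti and Malivert [12] and Bednarczuk [2]. For cones with empty interior, Bao and Mordukhovich [1] studied *relative Pareto efficiency*, and Tuyen [17] investigated which convergence and topological properties of weakly efficient sets survive for this notion. His examples show that closedness and upper convergence may both be lost [17, Example 2.7 and Remark 4.6]. This raises a more basic question. Is a relative Pareto efficient set still a frontier, at least when the cone is in general position?

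The cone in both examples is a half-line. In that case the efficient set is known in geometric measure theory as the *visible part* of the feasible set. The *visibility conjecture*, which grew out of [9], predicted that the visible parts of a compact set have dimension at most $d-1$ in almost every direction. Orponen [14] proved the bound $d-1/(50d)$, and Dąbrowski [5] improved it to $d-1/6$. Recently Orponen [15] disproved the conjecture with a planar set whose visible parts have dimension $3/2$. Orponen and Rutar showed that $3/2$ is the optimal planar bound (see the account in [8]), and the reduction of He, Jian and Liang [8] gives the optimal bound $d-1/2$ in $\mathbb R^d$. For half-lines, therefore, the answer is negative. The bound $d-1/2$ passes to larger cones, and we know of no better earlier bound for cones of dimension $2\le k<d$.

In this paper we show that half-lines are the only exception. Let $A\subset\mathbb R^d$ be compact and let $2\le k<d$. Write $E(A,V)$ for the set of points that are relatively efficient for at least one cone spanning the $k$-dimensional subspace $V$. We prove that
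$$\dim_H\{V:\dim_HE(A,V)\ge s\}\le k(d-k-1)+2(d-s),\qquad d-1<s\le d,$$
and that this bound is attained for all such $d$, $k$ and $s$. In particular, $\dim_HE(A,V)\le d-1$ for almost every $V$.

For cones $C$ of dimension $3\le k<d$ we obtain the endpoint estimate
$$\int_{O(d)}\mathcal H^{d-1}\big(\operatorname{ReMin}(A\mid\rho C)\big)\,d\rho\le K_C(\operatorname{diam}A)^{d-1}.$$
Moreover, almost all of these efficient sets lie, up to zero area, on the same countable family of $C^1$ hypersurfaces. For pointed closed cones this has two consequences. Relative efficiency and Pareto efficiency agree up to zero area for almost every orientation, and the efficient sets of $A$ converge in mean area under perturbations of the cone that preserve its dimension. No convexity, domination or containment assumption is needed. We do not decide whether the results of this paragraph hold for $k=2$.

Our proofs compare a lower bound for incidences at one scale with Fourier estimates at all finer scales. This strategy goes back to Roth and was developed by Cohen, Pohoata and Zakharov [4]. Related Fourier estimates are used in [5, 6, 14]. The additional ingredient is Lemma 2.5, which exploits the fact that a $k$-plane is determined by $k$ independent lines. Because of this, a sparse family of planes contains a much less sparse family of lines. No such gain exists when $k=1$.

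Section 2 contains the dimension estimate. Section 3 treats area and rectifiability, and Section 4 derives the convergence theorem. Section 5 shows that the dimension estimate is sharp.

## 2. Dimension of relative Pareto efficient sets

Throughout, $2\le k<d$ and $m=d-k$. We write $\mathbb B(z,r)$ for an open ball, $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\operatorname{ri}$ for the relative interior. Hausdorff measure, content and dimension are denoted by $\mathcal H^s$, $\mathcal H^s_\infty$ and $\dim_H$. The orthogonal group $O(d)$ and the Grassmannian $G(d,k)$ carry their invariant probability measures. Dyadic cubes are half-open.

A *cone* is a convex cone $C\ni0$ that is not a linear subspace, so that $0\notin\operatorname{ri}C$. Its dimension is that of its span.

**Definition 2.1.** (see [1, 17]) The *Pareto efficient set* and the *relative Pareto efficient set* of $A\subset\mathbb R^d$ are
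$$\operatorname{Min}(A\mid C)=\{z\in A:A\cap(z-C)=\{z\}\},$$
$$\operatorname{ReMin}(A\mid C)=\{z\in A:A\cap(z-\operatorname{ri}C)=\emptyset\}.$$

The first set is contained in the second. For $V\in G(d,k)$, let $E(A,V)$ be the union of the sets $\operatorname{ReMin}(A\mid C)$ over all cones $C$ spanning $V$.

*Remark* 2.2. (a) We have $E(\bigcup_iA_i,V)\subset\bigcup_iE(A_i,V)$. Our statements about closed sets therefore reduce to compact sets.

(b) Let $\mathbb M$ be the set of $m\times k$ matrices with entries in $[-1,1]$. For $\theta\in\mathbb M$ and $c\in\mathbb R^k$ put
$$c_\theta=(c,\theta c),\qquad V_\theta=\{c_\theta:c\in\mathbb R^k\}.$$
After a permutation of coordinates, every $V\in G(d,k)$ has this form. These finitely many charts are bi-Lipschitz, and in each of them the invariant measure is comparable to Lebesgue measure.

(c) For a closed ball $B\subset\mathbb R^k\setminus\{0\}$ put $\Gamma=\{tc:t>0,\ c\in B\}$ and
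$$E_\theta=E_\theta(B)=\{z\in A:z-c_\theta\notin A\text{ for all }c\in\Gamma\}.$$
Then $E(A,V_\theta)$ is covered by the sets $E_\theta(B)$, where $B$ has rational centre and radius. If $A$ is compact, then $\{(z,\theta):z\in E_\theta\}$ is a $G_\delta$ set, since $\Gamma$ is $\sigma$-compact.

In the proofs of Sections 2 and 3 we fix a compact set $A\subset[0,1)^d$, a chart and a ball $B$. After dilating $B$, we may assume that $|c|\ge\sqrt d$ on $B$. Let $B_0$ be the concentric ball of half the radius, and let $dc$ denote normalized Lebesgue measure on $B_0$. The notation $X\lesssim Y$ means $X\le KY$. Unless stated otherwise, $K$ depends only on $d$, $B$, the exponents involved and the constant in condition $(\mathrm F_\sigma)$ below.

We use Frostman's lemma in the following form [13, Theorem 8.8], [3, Appendix B]. A bounded analytic set $E$ carries a measure $\nu$ of mass $\gtrsim\mathcal H^s_\infty(E)$ such that $\nu(\mathbb B(z,r))\le r^s$ for all $z$ and $r$.

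**Lemma 2.3.** *Let $\mathcal E\subset A\times\mathbb M$ be a Borel set with sections $\mathcal E_\theta$, and let $s>0$ and $0<r_0\le1$. Let $\kappa_{s,r_0}(\theta)$ be the supremum of the masses of the measures $\nu$ concentrated on $\mathcal E_\theta$ that satisfy*
$$\nu(\mathbb B(z,r))\le r^s\qquad(z\in\mathbb R^d,\ 0<r\le r_0).\tag{2.1}$$

(i) *The sets $\{\kappa_{s,r_0}>a\}$ are analytic, and there is a universally measurable family $(\mu_\theta)$ of such measures with $\mu_\theta(A)\ge\kappa_{s,r_0}(\theta)/2$.*

(ii) *If $\mathcal H^s(\mathcal E_\theta)>0$, then $\kappa_{s,1}(\theta)>0$. Moreover, $\mathcal H^s(\mathcal E_\theta)\lesssim\lim_{r_0\downarrow0}\kappa_{s,r_0}(\theta)$.*

*Proof.* The measures on $A$ satisfying (2.1) form a compact metrizable space in the weak topology. The pairs $(\theta,\nu)$ with $\nu(A\setminus\mathcal E_\theta)=0$ and $\nu(A)>a$ form a Borel set [11, Theorem 17.25]. Its projection is analytic, and the Jankov–von Neumann theorem [11, Theorem 18.1] gives a universally measurable selector on that projection. On the set $\{2^j<\kappa_{s,r_0}\le2^{j+1}\}$ we use the selector for $a=2^j$. This proves (i).

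The first claim of (ii) is Frostman's lemma. For the second, let $r_0$ be dyadic and apply Frostman's lemma in each dyadic cube $Q$ of side $r_0$. The sum of the resulting measures, divided by $3^d$, satisfies (2.1). Its mass is $\gtrsim\sum_Q\mathcal H^s_\infty(\mathcal E_\theta\cap Q)$, and the lower limit of this sum as $r_0\to0$ is at least $\mathcal H^s(\mathcal E_\theta)$. □

We consider probability measures $\lambda$ on $\mathbb M$ such that
$$\lambda(\mathbb B(\theta,r))\lesssim r^{k(m-1)+\sigma}\qquad\text{for all }\theta\text{ and }r>0.\tag{$\mathrm F_\sigma$}$$
Normalized Lebesgue measure satisfies $(\mathrm F_\sigma)$ for $0<\sigma\le k$.

A $\lambda$-measurable family $(\mu_\theta)$ of measures with bounded masses is called *admissible* if each $\mu_\theta$ is concentrated on $E_\theta$. For a measure $\omega$ and an integer $v\ge0$, let $[\omega]_v$ be the function equal to $\omega(Q)/|Q|$ on each dyadic cube $Q$ of side $2^{-v}$. With an admissible family we associate
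$$\mu=\int\mu_\theta\,d\lambda(\theta),\qquad M=\mu(A),\qquad f_v(z,\theta)=[\mu_\theta]_v(z),\qquad P_v=[\mu]_v=\int f_v\,d\lambda .$$
The norm of $f_v$ in $L^2(dz\,d\lambda)$ is written $\|f_v\|$.

For a function $g\ge0$ vanishing outside $[0,1)^d$ and a vector $e$ with $\sqrt d\le|e|\lesssim1$, put
$$\Lambda(g,e)=\int_0^1\!\!\int g(z)g(z-te)\,dz\,dt.$$
Let $\pi_eg$ be the density of the orthogonal projection of $g\,dz$ onto $e^\perp$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$\Lambda(g,e)=\frac{\|\pi_eg\|_2^2}{2|e|}\gtrsim\|g\|_1^2,\qquad\int_0^\eta\!\!\int g(z)g(z-te)\,dz\,dt\le\eta\|g\|_2^2.\tag{2.2}$$
Finally, define
$$L_v=\iint\Lambda(f_v(\cdot,\theta),c_\theta)\,dc\,d\lambda(\theta),$$
$$J_u(w;\eta,\eta')=\iint\int_\eta^{\eta'}\!\!\int f_u(z,\theta)\,w(z-tc_\theta)\,dz\,dt\,dc\,d\lambda(\theta).$$
Thus $J_u$ measures how often efficient points appear to be dominated when they are viewed at resolution $2^{-u}$. Since they are not actually dominated, this quantity must be cancelled by oscillations at finer scales. The next lemma makes this precise.

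**Lemma 2.4.** *Suppose that $\lambda$ satisfies $(\mathrm F_\sigma)$ with $0<\sigma\le\min\{k,3\}$ and that $(\mu_\theta)$ is admissible. For every finite measure $\omega$ on $A$, every $u\ge0$ and every $0<r\le1/2$,*
$$J_u([\omega]_u;r,2r)\lesssim r\sum_{v\ge u}(r2^v)^{-\sigma/2}\,\|[\omega]_v\|_2\,\min\{\|f_v\|^2,L_v/r\}^{1/2}.$$

*Proof.* Choose a smooth probability density $\chi$ with compact support in $\Gamma$ that is positive on $\{tc:1/2\le t\le1,\ c\in B_0\}$. Let $\beta=\beta_{r,\theta}$ be the image of this probability measure under $c\mapsto rc_\theta$. Choose an even, smooth, compactly supported probability density $\varphi$ on $\mathbb R^d$ that is positive on the closed ball of radius $\sqrt d$ about the origin. Put
$$\varphi_v=2^{dv}\varphi(2^v\cdot),\qquad\psi_v=\varphi_{v+1}-\varphi_v,\qquad\Phi_v=\varphi_{v+1}+\varphi_v.$$

If $z\in E_\theta$, the compact set $z-\operatorname{supp}(\beta*\beta)$ misses $A$. Hence $(\beta*\beta*\varphi_v*\varphi_v*\omega)(z)=0$ for large $v$. Telescoping gives
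$$(\beta*\beta*\varphi_u*\varphi_u*\omega)(z)\le\sum_{v\ge u}\big(\beta*\Phi_v*|\beta*\psi_v*\omega|\big)(z).\tag{2.3}$$
We integrate (2.3) with respect to $d\mu_\theta\,d\lambda$. We have $\varphi_u*\nu\gtrsim[\nu]_u$ for every measure $\nu$, and $\chi*\chi\gtrsim1$ on $\{tc:1\le t\le2,\ c\in B_0\}$. So the integral of the left side is $\gtrsim r^{-1}J_u([\omega]_u;r,2r)$.

On the right side, $\Phi_v*\mu_\theta$ is bounded by a constant times an average of translates of $f_v(\cdot,\theta)$. Reflecting $\beta$ does not change the $L^2$ norm of a convolution with it. The Cauchy–Schwarz inequality therefore yields
$$J_u([\omega]_u;r,2r)\lesssim r\sum_{v\ge u}\Big(\int\|\beta*f_v(\cdot,\theta)\|_2^2\,d\lambda\Big)^{1/2}\Big(\int\|\beta*\psi_v*\omega\|_2^2\,d\lambda\Big)^{1/2}.\tag{2.4}$$

The first integral in (2.4) is at most $\|f_v\|^2$. For a second bound, fix $c\in B_0$ and let $\ell$ be the uniform probability measure on the segment $[0,rc_\theta]$. Then $\beta\lesssim\beta'*\ell$, where $\beta'$ is the uniform probability measure on a disc of radius $Kr$ in $V_\theta$ and $K$ is a large constant. Thus
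$$\|\beta*f_v(\cdot,\theta)\|_2^2\lesssim\|\ell*f_v(\cdot,\theta)\|_2^2\le\frac2r\Lambda(f_v(\cdot,\theta),c_\theta).$$
Averaging over $c$ and $\theta$ shows that the first integral is also $\lesssim L_v/r$.

To estimate the second integral, write $\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^m$, so that $\widehat\beta(\xi)=\widehat\chi(r(\xi'+\theta^T\xi''))$. For $\xi\ne0$ and $\eta>0$,
$$\lambda\{\theta:|\xi'+\theta^T\xi''|\le\eta|\xi|\}\lesssim\eta^\sigma.$$
Indeed, we may assume that $\eta$ is small. The set is then empty unless $|\xi''|\gtrsim|\xi|$, and in that case it lies within $O(\eta)$ of an affine subspace of dimension $k(m-1)$. It is covered by $O(\eta^{-k(m-1)})$ balls of radius $\eta$, and $(\mathrm F_\sigma)$ applies. Since $\widehat\chi$ decays rapidly, it follows that $\int|\widehat\beta(\xi)|^2d\lambda\lesssim(r|\xi|)^{-\sigma}$.

The function $\psi_0$ is even and has integral zero, so $|\xi|^{-\sigma}|\widehat\psi_0(\xi)|^2\lesssim(1+|\xi|^2)^{-(d+1)/2}$. The last function is a multiple of the Fourier transform of $e^{-2\pi|z|}$. By Plancherel's theorem,
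$$\int\|\beta*\psi_v*\omega\|_2^2\,d\lambda\lesssim(r2^v)^{-\sigma}2^{dv}\iint e^{-2\pi2^v|z-z'|}\,d\omega(z)\,d\omega(z')\lesssim(r2^v)^{-\sigma}\|[\omega]_v\|_2^2.$$
Inserting these bounds in (2.4) proves the lemma. □

The following lemma provides the gain in passing from planes to lines.

**Lemma 2.5.** *Let $1<\sigma\le2$ and $D\ge1$. Let $\nu$ be a probability measure on $\mathbb M$ with $\nu(\mathbb B(\theta,r))\le Dr^{k(m-1)+\sigma}$ for all balls. Then, for almost every $c\in B_0$, the image of $\nu$ under $\theta\mapsto\theta c$ has a density $h_c$ on $\mathbb R^m$, and*
$$\iint\min\{h_c(y),D^{1/\sigma}\}\,dy\,dc\gtrsim1,$$
*with a constant independent of $\nu$ and $D$.*

*Proof.* Let $\zeta$ be a smooth probability density supported in the unit ball of the space of matrices. For $R\ge1$ put $\nu^R=\nu*R^{km}\zeta(R\,\cdot)$. Then
$$\|\nu^R\|_2^2\le\|\nu^R\|_\infty\lesssim DR^{k-\sigma}.\tag{2.5}$$
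The image of $\nu$ under $\theta\mapsto\theta c$ has Fourier transform $\xi\mapsto\widehat\nu(\xi c^T)$. We claim that
$$\int_{B_0}\int_{R\le|\xi|\le2R}|\widehat\nu(\xi c^T)|^2\,d\xi\,dc\lesssim DR^{1-\sigma}.\tag{2.6}$$

Consider the pairs $(\xi,c)$ in this domain for which $\xi c^T$ lies in a given unit ball. If $(\xi_0,c_0)$ is one of them, then applying $\xi c^T-\xi_0c_0^T$ to vectors orthogonal to $c_0$ gives $\operatorname{dist}(c,\mathbb Rc_0)\le2/R$. For fixed $c$, the vector $\xi$ is confined to a set of bounded diameter. These pairs therefore have measure $\lesssim R^{1-k}$.

Now let $g=\nu^{KR}$, where the constant $K$ is so large that $|\widehat g|\ge|\widehat\nu|/2$ at the frequencies in (2.6). The support of $g$ lies in a fixed ball. If $\zeta_1$ is a Schwartz function equal to $1$ on that ball, then $|\widehat g|^2\lesssim|\widehat g|^2*|\widehat\zeta_1|$. Hence the left side of (2.6) is $\lesssim R^{1-k}\|g\|_2^2$, and (2.5) proves the claim.

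Since $\sigma>1$, summing (2.6) over dyadic $R$ shows that $h_c$ exists and lies in $L^2$ for almost every $c$. Put $H=D^{1/\sigma}$, and let $h^0_c$ be the density of the image of $\nu^H$. By (2.6),
$$\int\|h_c-h_c^0\|_2^2\,dc\lesssim1+\sum_{R=1,2,4,\dots}\min\{1,R/H\}^2DR^{1-\sigma}\lesssim H.$$
For $T\ge1$ let $Y_c=\{h_c>TH\}$. Then $|Y_c|\le(TH)^{-1}$, and so
$$\int\!\!\int_{Y_c}|h_c-h_c^0|\,dy\,dc\lesssim T^{-1/2}.\tag{2.7}$$
The map $\theta\mapsto(\theta c_1,\dots,\theta c_k)$ has Jacobian $|\det(c_1,\dots,c_k)|^m$, and $\|\nu^H\|_\infty\lesssim H^k$ by (2.5). Jensen's inequality with respect to $\nu^H$ gives
$$\begin{aligned}\Big(\int\!\!\int_{Y_c}h_c^0\,dy\,dc\Big)^k&\le\int_{B_0^k}\nu^H\{\theta:\theta c_i\in Y_{c_i}\text{ for all }i\}\,dc_1\cdots dc_k\\&\lesssim\int_{B_0^k}\min\{1,T^{-k}|\det(c_1,\dots,c_k)|^{-m}\}\,dc_1\cdots dc_k.\end{aligned}$$
The last integral tends to zero as $T\to\infty$. Together with (2.7), this yields a number $T$, independent of $\nu$ and $D$, for which $\int\!\int_{Y_c}h_c\,dy\,dc\le1/2$. Therefore $\iint\min\{h_c,H\}\,dy\,dc\ge1/(2T)$. □

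**Lemma 2.6.** *Suppose that $\lambda$ satisfies $(\mathrm F_\sigma)$ with $1<\sigma\le2$, that $(\mu_\theta)$ is admissible, and that $f_u\le F$ for a number $F$. Put $W=F^{1/\sigma}P_u^{1-1/\sigma}$. Then, for $0<\eta\le1$,*
$$M^2\lesssim\eta\int WP_u\,dz+J_u(W;\eta,1).$$

*Proof.* On each dyadic cube of side $2^{-u}$ where $P_u>0$, apply Lemma 2.5 to $f_u(z,\cdot)\lambda/P_u(z)$, with $D$ a constant multiple of $F/P_u(z)$. Let $h(z,c,\cdot)$ be the density of the image of $f_u(z,\cdot)\lambda$ under $\theta\mapsto\theta c$, and put $g=\min\{h,W\}$. The lemma gives $\iiint g\,dy\,dc\,dz\gtrsim M$. The variable $y$ ranges over a bounded set, so (2.2) implies
$$M^2\lesssim\iint\Lambda\big(g(\cdot,c,y),(c,y)\big)\,dy\,dc.$$
The range $t\le\eta$ contributes at most $\eta\iiint g^2\le\eta\iiint Wh=\eta\int WP_u\,dz$. In the range $t>\eta$ we bound the integrand by $h(z,c,y)W(z-t(c,y))$. By the definition of $h$, the resulting integral is $J_u(W;\eta,1)$. □

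**Theorem 2.7.** *Let $A\subset\mathbb R^d$ be closed and let $2\le k<d$. For $d-1<s\le d$,*
$$\dim_H\{V\in G(d,k):\dim_HE(A,V)\ge s\}\le k(d-k-1)+2(d-s).\tag{2.8}$$
*In particular, for almost every $V\in G(d,k)$ we have $\dim_H\operatorname{ReMin}(A\mid C)\le d-1$ simultaneously for all cones $C$ spanning $V$.*

*Proof.* The right side of (2.8) is smaller than $km=\dim G(d,k)$. So the last assertion follows from (2.8) with $s=d-1+1/j$, $j\in\mathbb N$.

By Remark 2.2, it suffices to show that for $0<\tau<1$,
$$\dim_H\{\theta\in\mathbb M:\mathcal H^{d-\tau}(E_\theta)>0\}\le k(m-1)+2\tau;$$
one then lets $\tau\downarrow d-s$. Suppose that this inequality fails. Lemma 2.3 and Frostman's lemma give $\sigma\in(2\tau,2)$, a measure $\lambda$ satisfying $(\mathrm F_\sigma)$, and an admissible family with $M=1$ and
$$f_v\le F_v:=K2^{\tau v}\qquad(v\ge0)$$
for some $K\ge1$. Put
$$\gamma=\sigma-2\tau>0,\qquad a=\min\{1,2-\sigma\},$$
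and fix integers $j_0\le j_1$ with $\gamma j_0>3d$ and $\gamma j_1\ge2j_0$. Let $n$ be a large integer. In this proof constants may depend on all the preceding choices, but not on $n$. We write $X\lessapprox Y$ if $X\lesssim n^{O(1)}Y$.

*Step 1: a uniform subset.* We use a standard pigeonholing argument (compare [4]). Discard the dyadic cubes of side $2^{-j_1n}$ whose $\mu$-mass is less than $2^{-dj_1n-1}$. For $j=j_1,j_1-1,\dots,j_0$ in turn, sort the surviving cubes of side $2^{-jn}$ into dyadic classes according to their surviving mass, and keep the class of largest total mass. There are $O(n)$ classes at each stage. Removing whole cubes does not change the masses of the finer cubes that remain.

Restrict every $\mu_\theta$ to the resulting set, and keep the same notation. The family is still admissible, $1\lessapprox M\le1$, and with $p_v=\max P_v$ we have
$$P_u(z)=0\quad\text{or}\quad P_u(z)\ge p_u/2\qquad\text{for }u\in\mathcal U:=\{j_0n,(j_0+1)n,\dots,j_1n\}.\tag{2.9}$$
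For all $v$ we have $M\le p_v\le F_v$ and, by (2.2), $M^2\lesssim L_v\le\|f_v\|^2\le F_v$. Also $f_{v+1}\le2^df_v$. Hence the numbers
$$e_v=2^{-\sigma v}p_vL_v^aF_v^{1-a}$$
satisfy
$$2^{-2v}\lessapprox e_v\lesssim2^{-\gamma v},\qquad e_{v+1}\le2^{3d}e_v.\tag{2.10}$$
Choose $u\in\mathcal U$ for which $e_u$ is largest, and put $I=J_u(P_u;2^{-u},1)$.

*Step 2: an upper bound for $I$.* Apply Lemma 2.4 with $\omega=\mu$ and $r=2^{-u},\dots,1/2$. We have $\|P_v\|_2^2\le p_v$ and $\min\{F_v,L_v/r\}\le F_v^{1-a}(L_v/r)^a$. Since $r^{2-\sigma-a}\le1$, we obtain
$$I\lesssim u\sum_{v\ge u}e_v^{1/2}.$$
For $u\le v\le j_1n$, the choice of $u$ and (2.10) give $e_v\le2^{3dn}e_u$. For the remaining terms,
$$\sum_{v>j_1n}e_v^{1/2}\lesssim2^{-\gamma j_1n/2}\le2^{-j_0n}\lessapprox e_{j_0n}^{1/2}\le e_u^{1/2}.$$
Consequently,
$$I^2\lessapprox2^{3dn}e_u.\tag{2.11}$$

*Step 3: a lower bound for $I$.* Since $\tau<1$, the number $2^{-u}F_u$ is exponentially small in $n$, and hence negligible compared with $M^2$. By (2.9), $P_u\ge\frac{p_u}{2F_u}f_u(\cdot,\theta)$ for $\lambda$-almost every $\theta$. Thus (2.2) gives
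$$I\ge\frac{p_u}{2F_u}(L_u-2^{-u}F_u)\gtrsim\frac{p_uL_u}{F_u}.\tag{2.12}$$
We claim that also
$$I^{2-a}\gtrapprox p_u/F_u.\tag{2.13}$$
If $\sigma\le1$, then $a=1$, and (2.13) follows from (2.12) because $L_u\gtrapprox1$. If $\sigma>1$, then $2-a=\sigma$ and we use Lemma 2.6. There $W\le F_u$, and $W\lesssim(F_u/p_u)^{1/\sigma}P_u$ by (2.9). Hence
$$M^2\lesssim2^{-u}F_u+(F_u/p_u)^{1/\sigma}I,$$
which proves (2.13).

Multiply (2.13) by the $a$-th power of (2.12). Since $p_u\gtrapprox1$, we get
$$I^2\gtrapprox p_uL_u^aF_u^{-1-a}=2^{\sigma u}F_u^{-2}e_u\gtrsim2^{\gamma j_0n}e_u.$$
As $\gamma j_0>3d$, this contradicts (2.11) for large $n$. □

*Remark* 2.8. If $A$ is a ball, then $\operatorname{ReMin}(A\mid C)$ has dimension $d-1$ for every pointed closed cone, so the value $d-1$ cannot be lowered. The assumption $k\ge2$ is necessary for the last assertion of Theorem 2.7: the product of Orponen's set [15] with $[0,1]^{d-2}$ has efficient sets of dimension at least $d-1/2$ for almost every half-line.

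## 3. Area and rectifiability of relative Pareto efficient sets

In this section $3\le k<d$, and $\lambda$ is normalized Lebesgue measure on $\mathbb M$. It satisfies both $(\mathrm F_2)$ and $(\mathrm F_3)$. At the critical dimension $d-1$ we cannot afford the loss of mass in Step 1 above. The next lemma loses only a constant factor.

**Lemma 3.1.** *Let $\mu$ be a measure on $[0,1)^d$ of mass $M\in(0,\infty)$ such that the functions $2^{-v}[\mu]_v$ are uniformly bounded. For infinitely many $u$ there is a Borel set $G$ such that $\mu'=\mu|_G$ has mass $\gtrsim M$ and*
$$[\mu']_v\lesssim2^{3(v-u)/2}[\mu']_u\qquad\text{for all }v\ge u.\tag{3.1}$$
*The constants depend only on $d$.*

*Proof.* Define $\mu$-almost everywhere
$$b_v=\log_2[\mu]_v-\tfrac32v,\qquad b_u^*=\sup_{v\ge u}b_v,\qquad G_u=\{b_u=b_u^*\}.$$
Then $b_N^*\le O(1)-N/2$ and
$$b_u^*-b_{u+1}^*\le\mathbf 1_{G_u}(b_u-b_{u+1})_+.$$
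The cubes of side $2^{-u-1}$ that carry less than a fraction $2^{-t}$ of the mass of their parent have total mass at most $2^{d-t}M$. It follows that $\int(b_u-b_{u+1})_+^2\,d\mu\lesssim M$. Summing over $u<N$ and using the Cauchy–Schwarz inequality, we find
$$\tfrac12MN-O(1)\lesssim\sum_{u<N}\big(M\mu(G_u)\big)^{1/2},$$
where the term $O(1)$ may depend on $\mu$ but not on $N$. So there is $\varepsilon=\varepsilon(d)>0$ such that $\mu(G_u)\ge2\varepsilon M$ for infinitely many $u$.

For such $u$, obtain $G$ from $G_u$ by removing the cubes $Q$ of side $2^{-u}$ with $\mu(G_u\cap Q)<\varepsilon\mu(Q)$. Then $\mu(G)\ge\varepsilon M$. On every cube of side $2^{-v}$ that meets $G$,
$$[\mu']_v\le[\mu]_v\le2^{3(v-u)/2}[\mu]_u\le\varepsilon^{-1}2^{3(v-u)/2}[\mu']_u.$$
On the other cubes $[\mu']_v=0$. □

**Proposition 3.2.** *Let $(\mu_\theta)$ be an admissible family satisfying* (2.1) *with $s=d-1$ and some $r_0$. Then $M\lesssim1$, with a constant independent of $A$ and $r_0$. If in addition $2^{-u}P_u\to0$ holds $\mu$-almost everywhere, then $M=0$.*

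*Proof.* Assume that $M>0$. For all large $v$ we have $f_v\le K2^v$, where $K$ depends only on $d$. Take a large $u$ and a set $G$ from Lemma 3.1. Primes will refer to the admissible family $(\mu_\theta|_G)$. Put
$$F=K2^u,\qquad W=(FP_u')^{1/2},\qquad\omega=(F/P_u')^{1/2}\mu'.$$
Then $[\omega]_u=W$. For $v\ge u$ we have $\|f_v'\|^2\lesssim2^vM$, and (3.1) gives
$$\|[\omega]_v\|_2^2=F\int_{\{P'_u>0\}}\frac{(P_v')^2}{P_u'}\,dz\lesssim2^u2^{3(v-u)/2}M.$$
Lemma 2.4 with $\sigma=3$ now yields
$$J_u'(W;r,2r)\lesssim M(r2^u)^{-1/2}\sum_{v\ge u}2^{-(v-u)/4}\lesssim M(r2^u)^{-1/2}.$$
Let $R\ge1$ be a fixed power of $2$. Sum this estimate over dyadic $r\ge R2^{-u}$, and apply Lemma 2.6 with $\sigma=2$ and $\eta=R2^{-u}$. Since $M'\gtrsim M$, we obtain
$$M^2\lesssim R\int(2^{-u}P_u)^{1/2}\,d\mu+MR^{-1/2}\tag{3.2}$$
for infinitely many $u$.

With $R=1$, (3.2) gives $M^2\lesssim M$. Under the additional hypothesis, the integral in (3.2) tends to zero by dominated convergence. Then $M\lesssim R^{-1/2}$ for every $R$, which contradicts $M>0$. □

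We recall three classical facts about a Borel set $T\subset\mathbb R^d$ with $\mathcal H^{d-1}(T)<\infty$.

- It is the union of a set covered by countably many $C^1$ hypersurfaces and a *purely unrectifiable* Borel set, that is, one meeting every $C^1$ hypersurface in an $\mathcal H^{d-1}$-null set [13, Theorems 15.6 and 15.21].
- Up to an $\mathcal H^{d-1}$-null set, it is a countable union of Borel sets $T_i$ with $\sup_{z,r}r^{1-d}\mathcal H^{d-1}(T_i\cap\mathbb B(z,r))<\infty$. This follows from the upper density theorem [13, Theorem 6.2].
- If it is purely unrectifiable, then its orthogonal projection onto almost every hyperplane is $\mathcal H^{d-1}$-null. This is the Besicovitch–Federer theorem [13, Theorem 18.1].

**Theorem 3.3.** *Let $3\le k<d$.*

(i) *For every closed set $A\subset\mathbb R^d$ there is a countable union $S$ of $C^1$ hypersurfaces such that*
$$\mathcal H^{d-1}(E(A,V)\setminus S)=0\qquad\text{for almost every }V\in G(d,k).$$

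(ii) *For every cone $C\subset\mathbb R^d$ of dimension $k$ there is $K_C<\infty$ such that all nonempty compact sets $A\subset\mathbb R^d$ satisfy*
$$\int_{O(d)}\mathcal H^{d-1}\big(\operatorname{ReMin}(A\mid\rho C)\big)\,d\rho\le K_C(\operatorname{diam}A)^{d-1}.$$

*Proof.* We first work in a fixed chart with a fixed ball $B$.

*Step 1: the area bound.* Apply Lemma 2.3 with $\mathcal E_\theta=E_\theta$ and $s=d-1$. Proposition 3.2 gives $\int\kappa_{d-1,r_0}\,d\lambda\lesssim1$ uniformly in $r_0$. By monotone convergence and Lemma 2.3(ii),
$$\int^*\mathcal H^{d-1}(E_\theta)\,d\lambda(\theta)\lesssim1,\tag{3.3}$$
where the star denotes the upper integral.

*Step 2: a carrier independent of $\theta$.* For Borel sets $T\subset A$ of $\sigma$-finite $\mathcal H^{d-1}$-measure, put
$$\Psi(T)=\int\mathcal H^{d-1}(E_\theta\cap T)\,d\lambda(\theta).$$
This is well defined by Fubini's theorem and bounded by (3.3). The class of such sets is closed under countable unions, so $\Psi$ attains its maximum at some $T$.

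We claim that $\mathcal H^{d-1}(E_\theta\setminus T)=0$ for almost every $\theta$. Otherwise Lemma 2.3 gives an admissible family with $M>0$ that is concentrated on $A\setminus T$ and satisfies (2.1) with $s=d-1$. Let
$$T'=\{z\in A\setminus T:\limsup_{u\to\infty}2^{-u}P_u(z)>0\}.$$
By Proposition 3.2, $\mu(T')>0$. Since $\mu_\theta\lesssim\mathcal H^{d-1}|_{E_\theta}$, the sets $E_\theta\cap T'$ have positive area for a set of $\theta$ of positive measure.

The part of $T'$ where the upper limit exceeds $\varepsilon$ can be covered by disjoint, arbitrarily small dyadic cubes $Q$ whose sides $\ell(Q)$ satisfy $\ell(Q)^{d-1}\le\mu(Q)/\varepsilon$. That part therefore has finite $\mathcal H^{d-1}$-measure. Hence $T'$ has $\sigma$-finite measure and $\Psi(T\cup T')>\Psi(T)$, a contradiction.

*Step 3: the unrectifiable part.* By the first two facts recalled above, it remains to prove that $\Psi(T_0)=0$ whenever $T_0\subset A$ is a purely unrectifiable Borel set and $\omega=\mathcal H^{d-1}|_{T_0}$ satisfies $\omega(\mathbb B(z,r))\lesssim r^{d-1}$. In this step constants may depend on $T_0$.

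Consider the admissible family $\mu_\theta=\omega|_{E_\theta}$. We have $f_v\le[\omega]_v\lesssim2^v$, so $\|f_v\|^2\le\|[\omega]_v\|_2^2\lesssim2^v$. By (2.2) and Lemma 2.4 with $\sigma=3$,
$$L_u\le2^{-u}\|f_u\|^2+J_u([\omega]_u;2^{-u},1)\lesssim1+\sum_{j=1}^u\sum_{v\ge u}2^{-(v-j)/2}\lesssim1.$$
By Fatou's lemma, $\liminf_u\Lambda(f_u(\cdot,\theta),c_\theta)<\infty$ for almost every $(\theta,c)$. The measures $f_u(\cdot,\theta)\,dz$ converge weakly to $\mu_\theta$. So (2.2) shows that the projection of $\mu_\theta$ onto $c_\theta^\perp$ has an $L^2$ density for almost every $(\theta,c)$.

On the other hand, the distribution of $c_\theta$ under $d\lambda\,dc$ is absolutely continuous in $\mathbb R^d$. By the Besicovitch–Federer theorem, the projection of $T_0$ onto $c_\theta^\perp$ is null for almost every $(\theta,c)$. Hence $\mu_\theta=0$ for almost every $\theta$, that is, $\Psi(T_0)=0$.

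*Step 4: conclusion.* Taking the union of the hypersurfaces over all charts and rational balls, and using Remark 2.2(a), we obtain (i). By (i) and Fubini's theorem, the integrand in (ii) is measurable with respect to the completed Haar measure.

The set $\operatorname{ri}\rho C$ contains a relative ball, centred at a unit vector, whose radius does not depend on $\rho$. Therefore finitely many balls $B$, depending only on $C$, have the following property: whenever $\rho C$ spans $V_\theta$ with $\theta\in\mathbb M$, one of them satisfies $\operatorname{ReMin}(A\mid\rho C)\subset E_\theta(B)$. Summing (3.3) over these balls and over the charts proves (ii) when $\operatorname{diam}A=1/2$. The general case follows by scaling. □

*Remark* 3.4. For cones with interior points, an area bound and rectifiability hold for every orientation, because the weakly efficient set lies on a Lipschitz graph. Theorem 3.3 recovers the first property in the mean, and the second for almost every orientation, whatever the codimension of the cone. Both assertions fail for $k=1$ by Remark 2.8. For $k=2$ condition $(\mathrm F_3)$ is unavailable, and we leave that case open.

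## 4. Convergence of relative Pareto efficient sets

We write $C_n\xrightarrow{K}C$ for Kuratowski–Painlevé convergence: every point of $C$ is the limit of a sequence of points $c_n\in C_n$, and every cluster point of any sequence $c_n\in C_n$ lies in $C$. The symmetric difference of sets is denoted by $\triangle$. The next theorem rests on the fact that the set $S$ in Theorem 3.3 does not depend on the subspace.

**Theorem 4.1.** *Let $3\le k<d$ and let $A\subset\mathbb R^d$ be compact. Let $C$ and $C_n$ be pointed closed convex cones of dimension $k$ with $C_n\xrightarrow{K}C$. Then*

(i) *for almost every $\rho\in O(d)$,*
$$\mathcal H^{d-1}\big(\operatorname{ReMin}(A\mid\rho C)\setminus\operatorname{Min}(A\mid\rho C)\big)=0;$$

(ii) *we have*
$$\lim_{n\to\infty}\int_{O(d)}\mathcal H^{d-1}\big(\operatorname{ReMin}(A\mid\rho C_n)\,\triangle\,\operatorname{ReMin}(A\mid\rho C)\big)\,d\rho=0,$$
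*and the same holds with* $\operatorname{Min}$ *in place of* $\operatorname{ReMin}$.

*Proof.* Take $S$ from Theorem 3.3. Let $\nu$ be the $\sigma$-finite measure on $A\times O(d)$ that is the product of $\mathcal H^{d-1}|_{S\cap A}$ and Haar measure. For a cone $D$ of dimension $k$, put
$$\mathcal R(D)=\{(z,\rho):z\in\operatorname{ReMin}(A\mid\rho D)\}.$$
This is a Borel set, and $\nu(\mathcal R(D))<\infty$ by Theorem 3.3(ii). By Theorem 3.3(i), points outside $S$ may be ignored in both assertions.

Let $V=\operatorname{span}C$ and
$$Y(z,\rho)=\operatorname{cl}\{e\in V:|e|=1,\ z-t\rho e\in A\text{ for some }t>0\}.$$
If $D$ spans $V$, then $(z,\rho)\in\mathcal R(D)$ exactly when $Y(z,\rho)\cap\operatorname{ri}D=\emptyset$. Call $(z,\rho)$ *critical* if $Y(z,\rho)$ meets $C$ but not $\operatorname{ri}C$. Choose closed cones $D_j\subset V$ decreasing to $C$ with $C\setminus\{0\}\subset\operatorname{ri}D_j$. The critical pairs form the Borel set $\mathcal R(C)\setminus\bigcup_j\mathcal R(D_j)$.

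We claim that this set is $\nu$-null. Regard $O(V)$ as a subgroup of $O(d)$, so that $Y(z,\rho g)=g^{-1}Y(z,\rho)$ for $g\in O(V)$. By invariance and Fubini's theorem, it suffices to show that
$$\mathcal N=\{g\in O(V):g^{-1}Y\text{ meets }C\text{ but not }\operatorname{ri}C\}$$
is null for every closed subset $Y$ of the unit sphere of $V$.

Let $g_0\in\mathcal N$ and choose $e\in Y$ with $g_0^{-1}e\in C$. By convexity, the trace of $\operatorname{ri}C$ on the sphere has positive lower density at $g_0^{-1}e$. The map $g\mapsto g^{-1}e$ is a submersion onto the sphere. Hence $\{g:g^{-1}e\in\operatorname{ri}C\}$ has positive lower density at $g_0$. This set is disjoint from $\mathcal N$. Thus no point of $\mathcal N$ is a density point of $\mathcal N$, and the claim follows from the Lebesgue density theorem.

If $z\in\operatorname{ReMin}(A\mid\rho C)\setminus\operatorname{Min}(A\mid\rho C)$, then $(z,\rho)$ is critical. This proves (i).

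For (ii), suppose first that every $C_n$ spans $V$. A compact set disjoint from $C$ is eventually disjoint from $C_n$. By convexity, a compact subset of $\operatorname{ri}C$ is eventually contained in $\operatorname{ri}C_n$ [16, Proposition 4.15]. Hence $\mathbf 1_{\mathcal R(C_n)}\to\mathbf 1_{\mathcal R(C)}$ at every noncritical pair. Fix a closed cone $D$ spanning $V$ with $D\setminus\{0\}\subset\operatorname{ri}C$. Then $\mathcal R(C_n)\subset\mathcal R(D)$ for large $n$, and dominated convergence gives convergence in $L^1(\nu)$.

In general $\operatorname{span}C_n\to V$, because $C$ contains $k$ independent vectors. Choose $g_n\in O(d)$ tending to the identity with $g_nV=\operatorname{span}C_n$. The cones $C_n'=g_n^{-1}C_n$ span $V$ and converge to $C$, and
$$\mathbf 1_{\mathcal R(C_n)}(z,\rho)=\mathbf 1_{\mathcal R(C_n')}(z,\rho g_n).$$
Right translations in $\rho$ act isometrically and strongly continuously on $L^1(\nu)$. So again $\mathbf 1_{\mathcal R(C_n)}\to\mathbf 1_{\mathcal R(C)}$ in $L^1(\nu)$, which is (ii). The version for $\operatorname{Min}$ follows by applying (i) to $C$ and to each $C_n$. □

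*Remark* 4.2. (a) Proposition 2.3 of [17] gives $\operatorname{ReMin}=\operatorname{Min}$ for rotund convex sets. Theorem 4.1(i) is an almost everywhere counterpart for arbitrary compact sets.

(b) The upper convergence theorem [17, Theorem 2.6] assumes that the upper limit of the complements of the $C_n$ misses $\operatorname{ri}C$. This cannot hold when the $C_n\subset\mathbb R^d$ have empty interior, since their complements are then dense. Theorem 4.1 applies to such cones and allows their spans to move.

(c) The feasible set in Theorem 4.1(ii) is fixed. Arbitrary Hausdorff perturbations of it cannot be allowed, because every compact set is a limit of finite sets, whose efficient sets have zero area.

## 5. Sharpness of the dimension estimate

The construction combines lattice configurations, in the tradition of Kaufman and Mattila [10], with the content arguments of Falconer [7]. For half-lines, the first sets with large efficient parts in almost all directions are those of [15].

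For $X\subset[0,1)^n$, let $\mathcal M^t(X)$ be the infimum of $\sum_i\ell(Q_i)^t$ over covers of $X$ by dyadic subcubes of $[0,1)^n$, where $\ell(Q)$ is the side of $Q$. This quantity is comparable to $\mathcal H^t_\infty(X)$. We call a sequence of sets $F_N\subset\mathbb R^n$ *$t$-thick* if there are dyadic numbers $R_N\to0$ and numbers $K_N\to\infty$ such that
$$\mathcal M^t(F_N\cap Q)\ge K_N|Q|$$
for all but a proportion $o(1)$ of the dyadic cubes $Q\subset[0,1)^n$ of side $R_N$.

**Lemma 5.1.** *Let $0<t\le n$ and $0<\varepsilon<1$, and let $\ell\le1$ be dyadic.*

(i) *If $(F_N)$ is $t$-thick, then for large $N$ the set $F=F_N$ satisfies*
$$\mathcal M^t(F\cap Q)\ge(1-\varepsilon)\ell^t\quad\text{for all dyadic }Q\subset[0,1)^n\text{ of side }\ell.\tag{5.1}$$

(ii) *If $F$ satisfies* (5.1)*, then $\mathcal M^{t'}(X\cap F)\ge(1-\varepsilon)\mathcal M^{t'}(X)$ for every $0<t'\le t$ and every union $X$ of such cubes.*

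*Proof.* (i) Cover $F_N\cap Q$ by disjoint dyadic cubes $Q_i\subset Q$. Each $Q_i$ of side greater than $R_N$ contributes at least $\ell^{t-n}|Q_i|$. Each nonexceptional cube $Q'\subset Q$ of side $R_N$ outside these contributes at least $K_N|Q'|\ge\ell^{t-n}|Q'|$, once $N$ is large. The total is at least $(1-o(1))\ell^t$.

(ii) Inequality (5.1) passes from $t$ to $t'$, since $(\ell(Q_i)/\ell)^{t'}\ge(\ell(Q_i)/\ell)^t$ for $Q_i\subset Q$. Take a disjoint dyadic cover of $X\cap F$. For each cube $Q\subset X$ of side $\ell$ that is not contained in a member of the cover, replace the members inside $Q$ by $Q$ itself. This produces a cover of $X$ and increases the sum by a factor of at most $(1-\varepsilon)^{-1}$. □

We first work in $\mathbb R^{k+1}$, with points $(x,y)\in\mathbb R^k\times\mathbb R$ and hyperplanes $V_\theta=\{y=\theta\cdot x\}$.

**Lemma 5.2.** *Let $0\le\tau<1$. Put $\delta=N^{-1/\tau}$ if $\tau>0$ and $\delta=2^{-N}$ if $\tau=0$. For a small constant $\varepsilon_0=\varepsilon_0(k)>0$, let*
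$$\Theta_N=\{\theta\in[0,1]^k:\operatorname{dist}(\theta,N^{-2/k}\mathbb Z^k)\le\varepsilon_0\delta\}.$$
*There are sets $U_N\subset[0,1]^{k+1}$ and, for $\theta\in\Theta_N$, unions $S_{N,\theta}$ of translates of $V_\theta$, such that*

(i) $\operatorname{dist}(U_N,S_{N,\theta})\ge\varepsilon_0\delta$*;*

(ii) *$(U_N)$ and $(S_{N,\theta})$ are $t$-thick for $k<t<k+1-\tau$, uniformly in $\theta\in\Theta_N$.*

*Proof.* Put $a=N^{2/k}$ and $b=(\delta N)^{-1}$; note that $\delta N\to0$. For $\alpha\in[0,1]^k$ let
$$W=\{w\in\mathbb R^k:q(\alpha+bw/a)\in\mathbb Z^k\text{ for some integer }1\le q\le N\}.$$
For each $w\in W$ fix such an integer $q(w)$.

By Dirichlet's approximation theorem, for every $x$ there is $1\le q\le N$ such that $q(\alpha+bx/a)$ is within $N^{-1/k}$ of $\mathbb Z^k$ in the maximum norm. For fixed $x$ and uniformly distributed $\alpha$, the probability that some $q\le N/\log N$ has this property is at most $2^k/\log N$. By Fubini's theorem we can therefore fix $\alpha$ so that
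$$\operatorname{dist}(x,W)\lesssim\frac ab\cdot\frac{N^{-1/k}\log N}{N}=\delta N^{1/k}\log N\tag{5.2}$$
for all $x\in[0,1]^k$ outside a set of measure $o(1)$.

Let $U_N$ consist of the points $(x,y)\in[0,1]^{k+1}$ such that, for some $w\in W$,
$$|x-w|\le\varepsilon_0\delta\quad\text{and}\quad\operatorname{dist}\big(y,(q(w)b)^{-1}\mathbb Z\big)\ge\delta/4.$$
For $\theta\in\Theta_N$, choose $p\in\mathbb Z^k$ with $|\theta-p/a|\le\varepsilon_0\delta$ and put
$$S_{N,\theta}=\{(x,y):|y-\theta\cdot x-(j+\alpha\cdot p)/b|\le\varepsilon_0\delta\text{ for some }j\in\mathbb Z\}.$$

For $w\in W$ we have
$$\frac{p\cdot w}{a}+\frac{j+\alpha\cdot p}{b}=\frac{p\cdot(\alpha+bw/a)+j}{b}\in(q(w)b)^{-1}\mathbb Z.$$
Suppose that a point $(x,y)\in U_N$, with associated $w$, were within $\varepsilon_0\delta$ of $S_{N,\theta}$. Then $y$ would be within $O(\varepsilon_0\delta)$ of this progression, which is impossible for small $\varepsilon_0$. This proves (i).

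For the thickness of $S_{N,\theta}$, take a dyadic $R$ comparable to a large constant multiple of $\delta N=1/b$. Every cube $Q$ of side $R$ contains a piece of one slab of $S_{N,\theta}$ of volume $\gtrsim R^k\delta$. This piece meets any cube of side $r$ in volume $\lesssim r^k\min\{r,\delta\}\le\delta^{k+1-t}r^t$. Hence
$$\frac{\mathcal M^t(S_{N,\theta}\cap Q)}{|Q|}\gtrsim\frac{\delta^{t-k}}R\gtrsim\frac{\delta^{t-k-1}}N\longrightarrow\infty.$$

For $U_N$, take a dyadic $R$ comparable to a large constant multiple of $\delta N^{1/k}\log N$. By (5.2), all but a proportion $o(1)$ of the cubes $Q$ of side $R$ have a point $w\in W$ in their projection onto $\mathbb R^k$. The progression $(q(w)b)^{-1}\mathbb Z$ has step at least $\delta$, so the part of $U_N\cap Q$ associated with $w$ has volume $\gtrsim\delta^kR$. It meets any cube of side $r$ in volume $\lesssim\min\{r,\delta\}^kr\le\delta^{k+1-t}r^t$. Hence
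$$\frac{\mathcal M^t(U_N\cap Q)}{|Q|}\gtrsim\frac{\delta^{t-1}}{R^k}\gtrsim\frac{\delta^{t-k-1}}{N(\log N)^k}\longrightarrow\infty.$$
This proves (ii). □

**Theorem 5.3.** *Let $2\le k<d$ and $d-1<s\le d$. There are a compact set $A\subset\mathbb R^d$ and a set $\mathcal V\subset G(d,k)$ with*
$$\dim_H\mathcal V=k(d-k-1)+2(d-s)$$
*such that $\dim_H\operatorname{Min}(A\mid C)\ge s$ for every cone $C$ spanning a member of $\mathcal V$. In particular,* (2.8) *is sharp, even for Pareto efficient points.*

*Proof.* Put $\tau=d-s$, and suppose first that $d=k+1$. Let $H_1,H_2,\dots$ list all half-spaces $\{z_i<\xi\}$ and $\{z_i\ge\xi\}$, where $z_i$ is a coordinate and $\xi$ is a dyadic rational. Choose $k<t_j\uparrow s$.

We construct integers $N_j$, dyadic numbers $\ell_j$ and, for $\theta\in\bigcap_{i\le j}\Theta_{N_i}$, nonempty unions $X_{j,\theta}$ of dyadic cubes of side $\ell_j$. Start with $\ell_0=1$ and $X_{0,\theta}=[0,1)^{k+1}$. At step $j$, choose a dyadic $\ell\le\ell_{j-1}$ such that every dyadic cube of side $\ell$ lies in $H_j$ or in its complement. By Lemmas 5.1(i) and 5.2, we can take $N_j$ so large that
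$$F_{j,\theta}=(S_{N_j,\theta}\cap H_j)\cup(U_{N_j}\setminus H_j)$$
satisfies (5.1) with $t=t_j$ and $\varepsilon=2^{-j}$, for all $\theta\in\Theta_{N_j}$. Let $\delta_j$ be the value of $\delta$ corresponding to $N_j$. Choose $\ell_j<\ell$ so that cubes of side $\ell_j$ have diameter less than $\varepsilon_0\delta_j/3$. Let $X_{j,\theta}$ be the union of the dyadic cubes of side $\ell_j$ that meet $X_{j-1,\theta}\cap F_{j,\theta}$. Finally, put
$$\Theta=\bigcap_j\Theta_{N_j},\qquad X_\theta=\bigcap_j\operatorname{cl}X_{j,\theta},\qquad A=\operatorname{cl}\bigcup_{\theta\in\Theta}X_\theta.$$

Fix $\theta\in\Theta$ and $i$. Since $\prod_j(1-2^{-j})>0$, Lemma 5.1(ii) gives $\inf_j\mathcal M^{t_i}(X_{j,\theta})>0$. Every open cover of $X_\theta$ covers some $X_{j,\theta}$, so $\mathcal H^{t_i}(X_\theta)>0$. Thus $\dim_HX_\theta\ge s$.

We can also arrange that $\dim_H\Theta\ge2\tau$. For $\tau=0$ this holds because $0\in\Theta$. For $\tau>0$, the $(\varepsilon_0\delta/2)$-neighbourhoods of $N^{-2/k}\mathbb Z^k$ are $t$-thick in $\mathbb R^k$ for $0<t<2\tau$. Indeed, they have content $\gtrsim\delta^t$ in every dyadic cube with side between $N^{-2/k}$ and $2N^{-2/k}$, and $\delta^tN^2\to\infty$. Run the same iteration simultaneously in $\mathbb R^k$ with these neighbourhoods and with exponents increasing to $2\tau$, taking each $N_j$ large enough for both constructions. Its limit set has dimension at least $2\tau$ and lies in $\Theta$.

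We now show that
$$A\cap(z+V_\theta)=\{z\}\qquad(\theta\in\Theta,\ z\in X_\theta).\tag{5.3}$$
Let $z'\in A\setminus\{z\}$. Choose $j$ such that $z$ is interior to $H_j$ and $z'$ is interior to its complement. By construction, $z$ is within $\varepsilon_0\delta_j/3$ of $S_{N_j,\theta}$, and $z'$ is within $\varepsilon_0\delta_j/3$ of $U_{N_j}$. The set $S_{N_j,\theta}$ is invariant under translations by $V_\theta$. So Lemma 5.2(i) gives $z'\notin z+V_\theta$, which proves (5.3). Consequently, $X_\theta\subset\operatorname{Min}(A\mid C)$ for every cone $C\subset V_\theta$.

For general $d$, replace $A$ and $X_\theta$ by their products with $[0,1]^{m-1}$. Let $\mathcal V$ consist of the graphs of the matrices in $\mathbb M$ whose first row lies in $\Theta$. Property (5.3) persists, as one sees by projecting onto the first $k+1$ coordinates. The efficient sets have dimension at least $(k+1-\tau)+(m-1)=s$, and $\dim_H\mathcal V\ge k(m-1)+2\tau$. The reverse inequality follows from Theorem 2.7. □
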